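# A Short Convergence Proof for Random Reshuffling with Compressed Gradient Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadiev et al. (2022) introduced DIANA-RR, a distributed method that compresses all messages from the workers and keeps the $\mathcal O(\gamma^2)$ error of Random Reshuffling at stepsize $\gamma$. We give a short proof of their main theorem under the same assumptions and stepsizes, with the same rate and error term. After the losses are centered at the solution, the proof is one inequality per round, which telescopes. The original Lyapunov function needs a correction, because its weights depend on a permutation that changes in every epoch: we show that the inequality as printed can fail. Our argument covers geometric weights for a fixed order and constant weights for arbitrary orders. The same steps prove the theorem for Q-RR and sharpen those for Q-NASTYA and DIANA-NASTYA.

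## 1 Introduction

In federated optimization, $M$ workers holding $n$ samples each cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],\qquad f_m(x):=\frac1n\sum_{k=1}^n f_m^k(x).$$

We write $x_\star$ for the minimizer. Compressing the gradients makes each round cheaper, and visiting the samples without replacement reduces the number of rounds.

### 1.1 Compression noise: from gradients to gradient differences

The individual gradients do not vanish at $x_\star$, so compressing them leaves an error of order $\gamma$. DIANA-RR instead compresses the difference between each gradient and a learned shift $h_{t,m}^k$. Let $\widetilde\mu$ be the strong convexity constant of the summands, $\omega$ the variance parameter of the compressor, $\alpha$ the stepsize of the shifts, and $q:=1-\gamma\widetilde\mu$. Theorem 2 of Sadiev et al. (2022) asserts that

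$$\mathbb E\Psi_T^\pi\le q^{nT}\Psi_0^\pi+\frac{2\gamma^2\sigma_{\rm rad}^2}{\widetilde\mu},\tag{1}$$

where $\sigma_{\rm rad}$ is the shuffling radius, $\pi_m$ is the permutation of worker $m$, and

$$\Psi_t^\pi:=\|x_t-x_\star\|^2+\frac{4\omega\gamma^2}{\alpha M^2}\sum_{m=1}^M\sum_{j=0}^{n-1}q^j\big\|h_{t,m}^{\pi_m^j}-\nabla f_m^{\pi_m^j}(x_\star)\big\|^2 .$$

Their statement has $\mu$ in the weights. We read it as $\widetilde\mu$, as their proof does.

### 1.2 The Lyapunov function: from a fixed order to fresh permutations

Two points in (1) need care. First, unrolling the original recursion attaches the factor $q^j$ to round $n-1-j$, so the exponent should be counted from the end of the epoch. Second, the original proof compares consecutive values of $\Psi^\pi$ with the same $\pi$, whereas the algorithm resamples $\pi$. That proof therefore establishes (1) for a fixed order, with the exponent counted backwards. With resampling, (1) can fail (Proposition 1).

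### 1.3 Contributions

⋄ **The proof: one telescoping inequality.** We cancel the compression noise against the progress of the shifts in the round where it arises. This removes the three-point identity, the unrolled sums of Bregman divergences and shift errors, and the later matching of their coefficients. We work under the weaker assumptions from the appendix of Sadiev et al. (2022).

⋄ **The repair: weights that ignore the order.** The same proof handles resampling once every weight $q^j$ is replaced by the smallest one, $q^{n-1}$. In particular, the right-hand side of (1), exactly as printed, bounds $\mathbb E\|x_T-x_\star\|^2$.

⋄ **Extensions to the other three methods.** The Q-RR theorem follows from the first step of the proof. For the methods with local steps, we obtain larger stepsizes, smaller error terms, and the contraction factor $1-\eta\mu$ in place of $1-\eta\mu/2$.

### 1.4 Related work

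The closest argument, and the only earlier one for (1) that we know of, is that of Sadiev et al. (2022). The statement reappears with the same Lyapunov function in Malinovsky (2026, Theorem 19).

Our ingredients are known. The reference points $x_\star^i$ and the shuffling radius are due to Mishchenko et al. (2020, 2021). Estimate (5) is the standard one for DIANA (Mishchenko et al., 2019; Horváth et al., 2019), and Condat and Richtárik (2021) analyze DIANA with a tunable parameter in Young's inequality. Centered losses appear in the analysis of uncompressed reshuffling by Liu et al. (2026), and linear perturbations of the summands in Malinovsky et al. (2021). NASTYA is due to Malinovsky et al. (2022). We bound its local drift by the gradients along the local path, following the convex analysis of Mishchenko et al. (2020).

## 2 Algorithms and Convergence Theory

**Assumption 1.** For all $v\in\mathbb R^d$, the compressor satisfies $\mathbb E\mathcal Q(v)=v$ and $\mathbb E\|\mathcal Q(v)-v\|^2\le\omega\|v\|^2$. The randomness of each call is independent of that of the other calls and of the permutations.

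**Assumption 2.** Every $f_m^k$ is convex and $L_{\max}$-smooth.

**Assumption 3.** For all $k_1,\dots,k_M\in[n]$, the function $\frac1M\sum_m f_m^{k_m}$ is $\widetilde L$-smooth and $\widetilde\mu$-strongly convex.

If every $f_m^k$ is $\widetilde\mu$-strongly convex, as in the main text of Sadiev et al. (2022), then Assumption 3 follows from Assumption 2 with $\widetilde L=L_{\max}$.

We use one textbook fact (Nesterov, 2004, Theorem 2.1.5). If $g$ is convex and $L$-smooth, then for all $y,z$,

$$\frac1{2L}\|\nabla g(y)-\nabla g(z)\|^2\le g(y)-g(z)-\langle\nabla g(z),y-z\rangle\le\frac L2\|y-z\|^2.\tag{2}$$

Define the *centered losses*

$$\varphi_m^k(x):=f_m^k(x)-f_m^k(x_\star)-\langle\nabla f_m^k(x_\star),x-x_\star\rangle .$$

They inherit Assumptions 2 and 3, and they vanish at $x_\star$ together with their gradients.

**Definition 1.** Given the permutations of an epoch, set $x_\star^0:=x_\star$ and $x_\star^{i+1}:=x_\star^i-\frac\gamma M\sum_m\nabla f_m^{\pi_m^i}(x_\star)$. The shuffling radius is given by

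$$\sigma_{\rm rad}^2:=\max_{0\le i<n}\frac1{\gamma^2M}\sum_{m=1}^M\mathbb E\,\varphi_m^{\pi_m^i}(x_\star^i).$$

If the law of the permutations varies between epochs, we also maximize over epochs.

Note that $x_\star^n=x_\star$, because $\nabla f(x_\star)=0$. We also write

$$\zeta_\star^2:=\frac1M\sum_m\|\nabla f_m(x_\star)\|^2,\qquad \sigma_\star^2:=\frac1{Mn}\sum_{m,k}\|\nabla f_m^k(x_\star)-\nabla f_m(x_\star)\|^2 .$$

### 2.1 Algorithm DIANA-RR

In epoch $t$, worker $m$ takes a permutation $(\pi_m^0,\dots,\pi_m^{n-1})$ of $[n]$. Starting from $x_t^0=x_t$, round $i=0,\dots,n-1$ computes

$$
\begin{aligned}
s_m&=\mathcal Q\big(\nabla f_m^{\pi_m^i}(x_t^i)-h_{t,m}^{\pi_m^i}\big),\\
h_{t+1,m}^{\pi_m^i}&=h_{t,m}^{\pi_m^i}+\alpha s_m,\\
x_t^{i+1}&=x_t^i-\frac\gamma M\sum_{m=1}^M\big(h_{t,m}^{\pi_m^i}+s_m\big).
\end{aligned}
$$

The epoch ends with $x_{t+1}=x_t^n$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let*

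$$0<\alpha\le\frac1{1+\omega},\qquad 0<\gamma\le\min\Big\{\frac{\alpha}{2n\widetilde\mu},\ \frac1{\widetilde L+\frac{6\omega}{M}L_{\max}}\Big\}.$$

*Define*

$$\Psi_t:=\|x_t-x_\star\|^2+\frac{4\omega\gamma^2}{\alpha M^2}\sum_{m=1}^M\sum_{k=1}^n w_m^k\,\|h_{t,m}^k-\nabla f_m^k(x_\star)\|^2$$

*in either of the following settings.*

*(a) All epochs use the same permutations, and $w_m^{\pi_m^i}=q^{n-1-i}$.*

*(b) The permutations are arbitrary, for instance resampled in every epoch, and $w_m^k=q^{n-1}$.*

*Then for all $T\ge0$,*

$$\mathbb E\Psi_T\le(1-\gamma\widetilde\mu)^{nT}\,\mathbb E\Psi_0+\frac{2\gamma^2\sigma_{\rm rad}^2}{\widetilde\mu}.$$

The proof is in Appendix A. The expectation on $\Psi_0$ matters only in setting (a) with a random order.

**Corollary 1.** *Under Assumptions 1–3, suitable stepsizes give $\mathbb E\|x_T-x_\star\|^2\le\varepsilon$ after*

$$nT=\widetilde{\mathcal O}\Big(n(1+\omega)+\frac{\widetilde L}{\widetilde\mu}+\frac\omega M\frac{L_{\max}}{\widetilde\mu}+\frac{\sigma_{\rm rad}}{\sqrt{\varepsilon\widetilde\mu^3}}\Big)$$

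*rounds. Here $\sigma_{\rm rad}$ stands for its supremum over admissible $\gamma$, which is finite by (2).*

Setting (a) is the statement that the original argument proves. Setting (b) covers the algorithm as originally specified. There $\Psi_t\le\Psi_t^\pi$ for every $\pi$, so

$$\mathbb E\|x_T-x_\star\|^2\le q^{nT}\Psi_0^\pi+\frac{2\gamma^2\sigma_{\rm rad}^2}{\widetilde\mu}\qquad\text{for every }\pi .$$

The proof also shows that $q^{n-1}\ge3/5$, so $\Psi_T^\pi\le\frac53\Psi_T$. Hence, under any convention for $\pi$, (1) holds with its right-hand side multiplied by $5/3$. That factor cannot simply be dropped.

**Proposition 1.** *There is an instance of Theorem 1 with strongly convex summands, $M=1$ and $\sigma_{\rm rad}=0$ that has the following property. If the first epoch uses a uniformly random permutation $\pi$, then $\mathbb E\Psi_1^\pi>q^n\Psi_0^\rho$ for every permutation $\rho$ that gives sample $1$ the weight $q^{n-1}$. This holds for both directions of counting the exponent.*

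Thus (1) can fail when $\Psi_0^\pi$ is formed with a prescribed permutation, and with probability at least $1/n$ when it is formed with the sampled one. We do not settle whether the factor $5/3$ can be dropped when $\Psi_0^\pi$ is averaged over $\pi$.

### 2.2 Algorithm Q-RR

Q-RR is DIANA-RR with $\alpha=0$ and all shifts equal to zero. The next result is Theorem 1 of Sadiev et al. (2022).

**Theorem 2.** *Let Assumptions 1–3 hold, let the permutations be uniformly distributed, and let $0<\gamma\le(\widetilde L+\frac{2\omega}ML_{\max})^{-1}$. Then*

$$\mathbb E\|x_T-x_\star\|^2\le q^{nT}\|x_0-x_\star\|^2+\frac{2\gamma^2\sigma_{\rm rad}^2}{\widetilde\mu}+\frac{2\gamma\omega}{\widetilde\mu M}(\zeta_\star^2+\sigma_\star^2).$$

### 2.3 Algorithms Q-NASTYA and DIANA-NASTYA

In DIANA-NASTYA, worker $m$ runs a local epoch $x_{t,m}^{i+1}=x_{t,m}^i-\gamma\nabla f_m^{\pi_m^i}(x_{t,m}^i)$ from $x_{t,m}^0=x_t$. With $g_{t,m}=(x_t-x_{t,m}^n)/(\gamma n)$, the updates are

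$$s_m=\mathcal Q(g_{t,m}-h_{t,m}),\qquad h_{t+1,m}=h_{t,m}+\alpha s_m,\qquad x_{t+1}=x_t-\frac\eta M\sum_m(h_{t,m}+s_m).$$

Q-NASTYA is the case $\alpha=0$ with zero shifts.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $f$ be $\mu$-strongly convex, and let the permutations be uniformly distributed. Suppose that*

$$0<\gamma\le\frac1{2nL_{\max}},\qquad 0<\eta\le\frac{3}{4L_{\max}(1+12\omega/M)},$$

*and put $S:=\gamma^2nL_{\max}(n\zeta_\star^2+\sigma_\star^2)$. Then Q-NASTYA satisfies*

$$\mathbb E\|x_T-x_\star\|^2\le(1-\eta\mu)^T\|x_0-x_\star\|^2+\frac S\mu+\frac{2\eta\omega}{\mu M}\zeta_\star^2 .$$

*If also $2\eta\mu\le\alpha\le\frac1{1+\omega}$, then DIANA-NASTYA satisfies $\mathbb E\Phi_T\le(1-\eta\mu)^T\Phi_0+S/\mu$, where*

$$\Phi_t:=\|x_t-x_\star\|^2+\frac{8\omega\eta^2}{\alpha M^2}\sum_m\|h_{t,m}-\nabla f_m(x_\star)\|^2 .$$

These stepsize ranges contain those of Theorems 3 and 4 of Sadiev et al. (2022), and each term of the bounds is at most its counterpart there.

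## Appendix A. Proofs for DIANA-RR

**Lemma 1.** *Let Assumption 1 hold, let $0<\alpha\le\frac1{1+\omega}$, and for $u,\Delta\in\mathbb R^d$ put $\Delta^+:=\Delta+\alpha\mathcal Q(u-\Delta)$. Then for every $b\in[\frac35,1]$,*

$$\|u-\Delta\|^2-6\|u\|^2\le\frac{4b}\alpha\Big[\Big(1-\frac{\alpha(1+b)}4\Big)\|\Delta\|^2-\mathbb E\|\Delta^+\|^2\Big].\tag{3}$$

*Proof.* The function $\frac1{b(3-b)}+\frac1{6-4b}$ is convex on $[\frac35,1]$, with endpoint values $\frac{35}{36}$ and $1$. It is therefore at most $1$, and Cauchy–Schwarz gives

$$\|u-\Delta\|^2\le b(3-b)\|\Delta\|^2+(6-4b)\|u\|^2.\tag{4}$$

Since $\alpha^2(1+\omega)\le\alpha$,

$$\mathbb E\|\Delta^+\|^2\le\|\Delta\|^2+2\alpha\langle\Delta,u-\Delta\rangle+\alpha\|u-\Delta\|^2=(1-\alpha)\|\Delta\|^2+\alpha\|u\|^2.\tag{5}$$

Add $4b/\alpha$ times (5) to (4). ∎

Setting (a) needs only $b=1$, where (4) reads $\|u-\Delta\|^2\le2\|\Delta\|^2+2\|u\|^2$.

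### A.1 Proof of Theorem 1

Fix round $i$ of epoch $t$, and let $\mathbb E_{\mathcal Q}$ denote expectation over the compressions of this round. Write

$$e^i:=x_t^i-x_\star^i,\qquad \varphi:=\frac1M\sum_m\varphi_m^{\pi_m^i},\qquad u_m:=\nabla\varphi_m^{\pi_m^i}(x_t^i),\qquad a:=\frac{\omega\gamma^2}{M^2}.$$

Let $\Delta_m:=h_{t,m}^{\pi_m^i}-\nabla f_m^{\pi_m^i}(x_\star)$ be the error of the shift in use, and let $\Delta_m^+$ be its error after the update. The round then reads

$$e^{i+1}=e^i-\frac\gamma M\sum_m\big(\Delta_m+\mathcal Q(u_m-\Delta_m)\big),\qquad \Delta_m^+=\Delta_m+\alpha\mathcal Q(u_m-\Delta_m).$$

**Step 1: the iterate.** Strong convexity gives

$$\langle\nabla\varphi(x_t^i),e^i\rangle\ge\varphi(x_t^i)-\varphi(x_\star^i)+\frac{\widetilde\mu}2\|e^i\|^2.$$

Inequality (2) with $z=x_\star$ gives $\|\nabla\varphi(x_t^i)\|^2\le2\widetilde L\varphi(x_t^i)$ and $\frac1M\sum_m\|u_m\|^2\le2L_{\max}\varphi(x_t^i)$. The compressions are unbiased and independent, so

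$$
\begin{aligned}
\mathbb E_{\mathcal Q}\|e^{i+1}\|^2&\le\|e^i-\gamma\nabla\varphi(x_t^i)\|^2+a\sum_m\|u_m-\Delta_m\|^2\\
&\le q\|e^i\|^2+2\gamma\varphi(x_\star^i)-2\gamma(1-\gamma\widetilde L)\varphi(x_t^i)+a\sum_m\|u_m-\Delta_m\|^2\\
&\le q\|e^i\|^2+2\gamma\varphi(x_\star^i)+a\sum_m\big(\|u_m-\Delta_m\|^2-6\|u_m\|^2\big).
\end{aligned}\tag{6}
$$

The last line uses $1-\gamma\widetilde L\ge6\gamma\omega L_{\max}/M$.

**Step 2: the shifts.** Take $b=1$ in setting (a) and $b=q^i$ in setting (b). In both, $q^{n-1}\le b\le1$ and $q^{n-1-i}b=w_m^{\pi_m^i}$. Since $q^j+q^{n-1-j}\le1+q^{n-1}$ and $n\gamma\widetilde\mu\le\alpha/2$,

$$1-b\le1-q^n=\gamma\widetilde\mu\sum_{j=0}^{n-1}q^j\le n\gamma\widetilde\mu\,\frac{1+q^{n-1}}2\le\frac{\alpha(1+b)}4 .$$

As $\alpha\le1$, the two ends of this chain give $b\ge3/5$, so Lemma 1 applies. The chain also gives $1-\alpha(1+b)/4\le q^n$. Inserting (3) into (6), we obtain

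$$\mathbb E_{\mathcal Q}\|e^{i+1}\|^2-q\|e^i\|^2+\frac{4ab}\alpha\sum_m\big(\mathbb E_{\mathcal Q}\|\Delta_m^+\|^2-q^n\|\Delta_m\|^2\big)\le2\gamma\varphi(x_\star^i).\tag{7}$$

**Step 3: telescoping.** Multiply (7) by $q^{n-1-i}$, take expectations, and sum over $i=0,\dots,n-1$. The terms in $e$ telescope, with $e^0=x_t-x_\star$ and $e^n=x_{t+1}-x_\star$. Each shift appears exactly once, with coefficient $\frac{4a}\alpha w_m^k$. Hence, with $R:=2\gamma^2\sigma_{\rm rad}^2/\widetilde\mu$,

$$\mathbb E\Psi_{t+1}-q^n\,\mathbb E\Psi_t\le2\gamma^3\sigma_{\rm rad}^2\sum_{j=0}^{n-1}q^j=(1-q^n)R .$$

Thus $\mathbb E\Psi_T-R\le q^{nT}(\mathbb E\Psi_0-R)\le q^{nT}\,\mathbb E\Psi_0$. ∎

### A.2 Proof of Corollary 1

Take $\alpha=1/(1+\omega)$ and the largest admissible $\gamma$ not exceeding $\sqrt{\varepsilon\widetilde\mu}/(2\sigma_{\rm rad})$. Then $R\le\varepsilon/2$. In setting (b), the remaining term is at most $\varepsilon/2$ once $nT\ge(\gamma\widetilde\mu)^{-1}\log(2\Psi_0/\varepsilon)$. ∎

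## Appendix B. Proof for Q-RR

Under the stepsize condition of Theorem 2, Step 1 gives (6) with $2$ in place of $6$. We have $\|u_m-\Delta_m\|^2-2\|u_m\|^2\le2\|\Delta_m\|^2$. Here $\Delta_m=-\nabla f_m^{\pi_m^i}(x_\star)$, so $\frac1M\sum_m\mathbb E\|\Delta_m\|^2=\zeta_\star^2+\sigma_\star^2$. Therefore

$$\mathbb E\|e^{i+1}\|^2\le q\,\mathbb E\|e^i\|^2+2\gamma^3\sigma_{\rm rad}^2+\frac{2\gamma^2\omega}M(\zeta_\star^2+\sigma_\star^2).$$

Iterate over all $nT$ rounds and use $\sum_{j\ge0}q^j=1/(\gamma\widetilde\mu)$. ∎

## Appendix C. Proof for Q-NASTYA and DIANA-NASTYA

Fix $t$. Write $L:=L_{\max}$, $e:=x_t-x_\star$, $\Delta_m:=h_{t,m}-\nabla f_m(x_\star)$, and

$$v_m^i:=\nabla\varphi_m^{\pi_m^i}(x_{t,m}^i),\qquad u_m:=\frac1n\sum_iv_m^i=g_{t,m}-\nabla f_m(x_\star),\qquad U:=\frac1{Mn}\sum_{m,i}\|v_m^i\|^2 .$$

The mean $\bar u$ of the $u_m$ equals the mean of the $g_{t,m}$. By Jensen's inequality, $\|\bar u\|^2\le\frac1M\sum_m\|u_m\|^2\le U$.

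Apply (2) to $\varphi_m^{\pi_m^i}$ at $z=x_{t,m}^i$, using the lower bound at $y=x_\star$ and the upper bound at $y=x_t$. Together they give

$$\langle v_m^i,e\rangle\ge\varphi_m^{\pi_m^i}(x_t)+\frac1{2L}\|v_m^i\|^2-\frac L2\|x_t-x_{t,m}^i\|^2.\tag{8}$$

Next, $x_t-x_{t,m}^i=\gamma\sum_{j<i}v_m^j+\gamma\sum_{j<i}\nabla f_m^{\pi_m^j}(x_\star)$. Two distinct draws without replacement from vectors with zero sum have nonpositive expected inner product. Applying this to the vectors $\nabla f_m^k(x_\star)-\nabla f_m(x_\star)$, we get

$$\frac1M\sum_m\mathbb E\|x_t-x_{t,m}^i\|^2\le2\gamma^2\big(in\,\mathbb EU+i^2\zeta_\star^2+i\sigma_\star^2\big).$$

Now average (8) over $m$ and $i$. The averages of $i$ and $i^2$ are at most $n/2$ and $n^2/2$. The average of $\varphi_m^{\pi_m^i}(x_t)$ is $f(x_t)-f(x_\star)\ge\frac\mu2\|e\|^2$. Since $\gamma nL\le1/2$,

$$2\,\mathbb E\langle\bar u,e\rangle\ge\mu\,\mathbb E\|e\|^2+\frac3{4L}\mathbb EU-S .$$

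Expand the square as in Step 1 and use $\frac3{4L}-\eta\ge12\eta\omega/M$:

$$\mathbb E\|x_{t+1}-x_\star\|^2\le(1-\eta\mu)\mathbb E\|e\|^2+\eta S+\frac{\omega\eta^2}{M^2}\sum_m\mathbb E\big(\|u_m-\Delta_m\|^2-12\|u_m\|^2\big).$$

For Q-NASTYA, the $m$-th summand is at most $2\|\Delta_m\|^2=2\|\nabla f_m(x_\star)\|^2$, so the last term is at most $2\omega\eta^2\zeta_\star^2/M$.

For DIANA-NASTYA, the summand is at most twice the expected left-hand side of (3). Lemma 1 with $b=1$, together with $1-\alpha/2\le1-\eta\mu$, gives $\mathbb E\Phi_{t+1}\le(1-\eta\mu)\mathbb E\Phi_t+\eta S$.

Since $0<\eta\mu\le\eta L<1$, iterating proves both parts of Theorem 3. ∎

## Appendix D. Proof of Proposition 1

Take $M=d=1$, $n=36$ and $\gamma=1$, and let $\alpha>0$ be small. Let $\mathcal Q(v)=v/\alpha$ with probability $\alpha$, which we call a transmission, and $\mathcal Q(v)=0$ otherwise. Then $\omega=1/\alpha-1$. Put

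$$f^1(x)=\frac{\alpha x^2}{12},\qquad f^k(x)=\frac{\alpha x^2}{144}\quad(k\ge2).$$

Thus $x_\star=0$, $\sigma_{\rm rad}=0$, $\widetilde\mu=\alpha/72$ and $\widetilde L=L_{\max}=\alpha/6$, and the stepsize conditions hold. The coefficient of the shift terms is $4(1-\alpha)/\alpha^2$.

Start from $x_0=1$ and $h_0^1=-3\alpha$, with all other shifts zero. Then

$$q^n\Psi_0^\rho=q^{36}+36(1-\alpha)q^{71}=37-72\alpha+\mathcal O(\alpha^2).$$

Since $\Psi_1^\pi\ge0$, we may discard outcomes with two or more transmissions. Three cases remain.

- **No transmission.** This has probability $1-36\alpha+\mathcal O(\alpha^2)$. Here $x_1=1+3\alpha$, the shifts are unchanged, and the weight of sample $1$ has mean $1-\frac{35}{144}\alpha+\mathcal O(\alpha^2)$. The conditional mean of $\Psi_1^\pi$ is $37-\frac{155}4\alpha+\mathcal O(\alpha^2)$.
- **Only sample $1$ transmits.** This has probability $\alpha+\mathcal O(\alpha^2)$. Here $x_1=-\frac{13}6+\mathcal O(\alpha)$ and $h_1^1=\alpha/6$, so $\Psi_1^\pi=\frac{173}{36}+\mathcal O(\alpha)$.
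- **Only one other sample transmits.** This has probability $35\alpha+\mathcal O(\alpha^2)$. Here $x_1=\frac{71}{72}+\mathcal O(\alpha)$ and $h_1^1=-3\alpha$, so $\Psi_1^\pi\ge37-\frac1{36}+\mathcal O(\alpha)$.

Summing the three contributions,

$$\mathbb E\Psi_1^\pi\ge37-\Big(72-\frac1{12}\Big)\alpha+\mathcal O(\alpha^2),$$

which exceeds $q^n\Psi_0^\rho$ for all sufficiently small $\alpha$. ∎
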